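# How Ignorable Can Delayed Feedback Be? Principal Strata Across Attribution Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

With delayed feedback, the effect of treatment on the response time of always-positive units is identified under monotonicity and principal ignorability. Who counts as positive depends on a cut-off, the attribution window. We ask whether the two assumptions can hold at several windows and, if not, how nearly they can hold. For any set of windows at which monotonicity is imposed, we construct one joint law of the potential response times that minimizes the violation of principal ignorability at every window and under every convex loss simultaneously. It gives the exact testable content of the assumptions and the smallest sensitivity parameters that the data allow. The assumptions can hold at all windows exactly when the control-to-treatment ratio of cumulative response rates is nondecreasing and at most one. In that case they identify the entire joint law. We also find the sharp joint identified set of the effects across windows without principal ignorability, and sharp bounds on the share of delayed units without monotonicity.

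## 1 Introduction

An advertisement can change both whether a user buys and how soon. *Counterfactual Delayed Feedback Learning* (Anonymous, n.d.) separates these effects through potential response times $D(0),D(1)\in(0,\infty]$. It defines the timing effect on the always-positive stratum, where both times are finite, and identifies it under monotonicity and principal ignorability. Its learner, CFR-DF, estimates the two marginal laws.

In applications, "eventually" is replaced by a window such as one, seven or thirty days. Each window has its own strata and its own version of the assumptions. The window is a reporting convention, so an argument for the assumptions at seven days usually applies at one day too. But the same two random variables generate the outcomes and the strata at every window. This raises our question: *can principal ignorability survive a change of window, and what is the least by which it must fail?*

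Principal ignorability is normally treated as untestable. Recent sharp sensitivity analyses work with one stratification and let the analyst choose the size of the violation, starting from zero (Chen et al., 2026; Park et al., 2026). We show that under delayed feedback the data can rule out zero, and can even rule out every finite odds ratio.

Our contributions are the following.

- We construct a joint law that is closest to principal ignorability at all windows at once, and obtain the unavoidable violation in closed form (Theorem 1 and Corollary 1).
- We characterize when the assumptions can hold at every window. The same condition is needed even for the resulting formula for the mean effect to be right at every window (Theorem 2).
- Under monotonicity alone, we characterize all effect curves that are consistent with the data. This can strictly improve the trimming bounds of Lee (2009), even at a single window (Theorem 3).
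- Under principal ignorability alone, we sharply bound the share of always-positive units whose response is delayed by treatment (Theorem 4).

## 2 Principal Strata Across Attribution Windows

### 2.1 Notation and Setup

Let $X$ be the covariates, $W\in\{0,1\}$ the treatment and $T$ the observation time. The response time $D(W)$ is recorded when it is at most $T$. We fix $X=x$ throughout and suppress it.

The eventual outcome is $Y(w)=\mathbb I(D(w)<\infty)$, and $\mathrm{PP}=\{Y(0)=Y(1)=1\}$ is the always-positive stratum. For $t\in[0,\infty]$, put

$$A_w^t=\{D(w)\le t,\ D(w)<\infty\},\qquad F_w(t)=\mathbb P(A_w^t),\qquad p_w=F_w(\infty).$$

A *window* is a value $t\in(0,\infty]$, and its always-positive stratum is $A_0^t\cap A_1^t$. We write

$$R(t)=F_0(t)/F_1(t),\qquad \bar F_w=F_w/p_w.$$

Let $\mathcal H$ be any nonempty set of windows, and let $\mathcal H_t=\{0\}\cup(\mathcal H\cap(0,t])$.

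### 2.2 Parameters of Interest

The effect on the response time at window $t$ is

$$\tau_D^t=\mathbb E[D(1)-D(0)\mid A_0^t\cap A_1^t].$$

The estimand of Anonymous (n.d.) is $\tau_D^\infty$. The corresponding contrast between responders is

$$\delta^t=m_1(t)-m_0(t),\qquad m_w(t)=\mathbb E[D(w)\mid A_w^t].$$

To measure selection into the stratum, we use the *latent principal score*

$$\pi_t=\mathbb P(A_0^t\mid D(1)),$$

viewed as a random variable conditional on $A_1^t$. It is the chance that a treated responder would also have responded within the window under control, given how quickly that unit responded.

### 2.3 Identifiability Results

Assumptions 1–3 are maintained throughout. Assumptions 4 and 5 are imposed only where stated.

**Assumption 1** (Unconfoundedness and Time Independence). *Given $X$, the variables $W$, $T$ and $(D(0),D(1))$ are mutually independent, and both treatments have positive probability.*

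**Assumption 2** (Follow-up). *For $w=0,1$, the right endpoint of the law of $T$ is at least that of $\bar F_w$.*

**Assumption 3** (Regularity). *Each $F_w$ is continuous and is positive on $(0,\infty]$, and $m_w(\infty)<\infty$.*

**Assumption 4** (Monotonicity at $t$). *$A_0^t\subseteq A_1^t$ almost surely.*

**Assumption 5** (Principal Ignorability at $t$). *For $w=0,1$, the time $D(w)$ is independent of the event $A_{1-w}^t$ given $A_w^t$.*

At $t=\infty$, the last two are the assumptions of Anonymous (n.d.). At finite $t$, they are the same assumptions after later responses are recoded as non-responses. Together they give $\tau_D^t=\delta^t$.

Under Assumptions 1–3, the usual hazard argument for independent censoring identifies $F_0$ and $F_1$. The observed law depends on $(D(0),D(1))$ only through these marginals. The joint laws consistent with the data therefore form the set $\Pi$ of all couplings of the marginals. Let $\Pi_{\mathcal H}\subseteq\Pi$ consist of those satisfying Assumption 4 at every $t\in\mathcal H$. It is empty unless $R\le1$ on $\mathcal H$.

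Under Assumption 4 at $t$, the score $\pi_t$ has mean $R(t)$, and Assumption 5 at $t$ holds exactly when $\pi_t$ is constant. The spread of $\pi_t$ thus measures the violation. One might expect that reducing the spread at one window would increase it at another. Our main result shows that there is no such trade-off.

For $t\in\mathcal H$, let $C_t$ be the least concave majorant, on $[0,F_1(t)]$, of the compact set

$$\mathcal G_t=\overline{\{(F_1(u),F_0(u)):u\in\mathcal H_t\}}.$$

Let $c_t$ be its right derivative on $[0,F_1(t))$, extended by zero to $[0,1]$.

**Theorem 1.** *Suppose $R\le1$ on $\mathcal H$. There is a law $P^*\in\Pi_{\mathcal H}$ under which $\pi_t=c_t(F_1(D(1)))$ for every $t\in\mathcal H$. For every $P\in\Pi_{\mathcal H}$, every $t\in\mathcal H$ and every continuous convex $\phi:[0,1]\to\mathbb R$,*

$$\mathbb E_{P^*}[\phi(\pi_t)\mid A_1^t]\le\mathbb E_P[\phi(\pi_t)\mid A_1^t],\tag{1}$$

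*where each side uses the score of its own law. If $\mathcal H=(0,\infty]$, no other member of $\Pi_{\mathcal H}$ has this minimality property.*

For the resulting closed forms, define

$$\overline c_t=\sup_{u\in\mathcal H_t,\ u>0}R(u),\qquad \underline c_t=\inf_{u\in\mathcal H_t,\ F_1(u)<F_1(t)}\frac{F_0(t)-F_0(u)}{F_1(t)-F_1(u)}.$$

**Corollary 1.** *Suppose $R\le1$ on $\mathcal H$.*

*(a) For $t\in\mathcal H$, the minimum over $\Pi_{\mathcal H}$ of the total variation distance between the laws of $D(1)$ given $A_0^t\cap A_1^t$ and given $A_1^t$ is*

$$\sup_{u\in\mathcal H_t}\left\{\frac{F_0(u)}{F_0(t)}-\frac{F_1(u)}{F_1(t)}\right\}.$$

*The law $P^*$ attains all these minima.*

*(b) Let intervals $[\ell_t,h_t]\subseteq[0,1]$ be given. Some $P\in\Pi_{\mathcal H}$ has $\pi_t\in[\ell_t,h_t]$ almost surely for each $t\in\mathcal H$ if and only if $\ell_t\le\underline c_t$ and $\overline c_t\le h_t$ for each $t\in\mathcal H$.*

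*(c) Some $P\in\Pi_{\mathcal H}$ satisfies Assumption 5 at $t\in\mathcal H$ if and only if $R(t)=\overline c_t$. Assumptions 4 and 5 can hold throughout $\mathcal H$ if and only if $R$ is nondecreasing on $\mathcal H$.*

So principal ignorability is possible only at windows where $R$ is at its running maximum. Part (b) also applies to a sensitivity model in the style of Rosenbaum (2002), which bounds the odds ratio between any two values of $\pi_t$ by $\Gamma_t$. When $\underline c_t<\overline c_t$, the smallest admissible parameter is

$$\Gamma_t^*=\frac{\overline c_t(1-\underline c_t)}{\underline c_t(1-\overline c_t)}\in(1,\infty].\tag{2}$$

We next let the window range over all of $(0,\infty]$.

**Theorem 2.** *The following are equivalent.*

*(a) $R$ is nondecreasing and at most one.*

*(b) Some $P\in\Pi$ satisfies Assumptions 4 and 5 at every window.*

*(c) Some $P\in\Pi$ satisfies Assumption 4 and $\tau_D^t=\delta^t$ at every window.*

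*The law in (b) is unique. It is given by*

$$D(0)=\max\{D(1),Z\},$$

*where $Z\in[0,\infty]$ is independent of $D(1)$ and $\mathbb P(Z\le t)=R(t)$ for $0<t<\infty$. In particular,*

$$\mathbb P(D(0)=D(1)\mid\mathrm{PP})=\frac1{p_0}\int_{(0,\infty)}R\,dF_1>0.\tag{3}$$

By (c), weakening principal ignorability to a statement about means does not avoid the restriction on $R$. By (3), accepting the full assumptions at every window commits the analyst to an identified share of responders on whom treatment has no effect at all.

When the restriction fails, one assumption must be relaxed. We first keep monotonicity. Let

$$q(v)=\inf\{s:F_1(s)\ge v\},\qquad L(v)=\int_0^vq(z)\,dz\quad(0\le v\le p_1).$$

For a candidate curve $\theta:\mathcal H\to\mathbb R$, put $M(t)=F_0(t)(\theta(t)+m_0(t))$ and $M(0)=0$. Given $t_1<\dots<t_k$ in $\mathcal H$, with $t_0=0$, define

$$a_j=F_0(t_j)-F_0(t_{j-1}),\qquad b_j=M(t_j)-M(t_{j-1}),\qquad v_j=F_1(t_j).$$

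For nonempty $S\subseteq\{1,\dots,k\}$, write $a_S=\sum_{j\in S}a_j$, $b_S=\sum_{j\in S}b_j$ and $v_S=v_{\max S}$.

**Theorem 3.** *Suppose $R\le1$ on $\mathcal H$. Some $P\in\Pi_{\mathcal H}$ has $\tau_D^t=\theta(t)$ for all $t\in\mathcal H$ if and only if, for every such choice of windows and every $S$,*

$$L(a_S)\le b_S\le L(v_S)-L(v_S-a_S).\tag{4}$$

The case $k=1$ gives the usual trimming bounds. The other inequalities express all the information gained by considering the windows together.

Finally, we keep principal ignorability. Let $N(t)$ be the total downward variation of $\log R$ on $[t,\infty)$.

**Theorem 4.** *Fix any law of $(Y(0),Y(1))$ with means $p_0,p_1$ and $\mathbb P(\mathrm{PP})>0$. Among the members of $\Pi$ that have these strata probabilities and satisfy Assumption 5 at every window, $\mathbb P(D(1)>D(0)\mid\mathrm{PP})$ takes exactly the values in*

$$\left[\int(1-e^{-N})\,d\bar F_0,\ \ \int(1-\bar F_1)\,d\bar F_0\right].\tag{5}$$

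The interval does not depend on the strata probabilities. It is therefore unchanged if monotonicity is retained for the eventual outcome only.

## 3 Computing the Closest Law

For finitely many windows, $C_t$ is the upper convex hull of finitely many points, and it can be updated as the windows are read in increasing order. The following formulas also cover a continuum of windows. Put

$$\Psi_t(\lambda)=\sup_{u\in\mathcal H_t}\{F_0(u)-\lambda F_1(u)\}.$$

**Proposition 1.** *Suppose $R\le1$ on $\mathcal H$. For $t\in\mathcal H$ and $s\le t$,*

$$P^*(A_1^s\cap A_0^t)=\min_{0\le\lambda\le1}\{\lambda F_1(s)+\Psi_t(\lambda)\}.\tag{6}$$

*Replacing each $F_w$ by an estimate with uniform error $\epsilon_w$ changes the right side by at most $\epsilon_0+2\epsilon_1$.*

*If $\mathcal H=(0,\infty]$, then $P^*$ is sampled by drawing $D(1)$ and an independent $U\sim\mathrm{Unif}(0,1)$, and setting*

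$$D(0)=\inf\Big\{t>D(1):F_0(t)-UF_1(t)>\max_{u\le D(1)}[F_0(u)-UF_1(u)]\Big\},\tag{7}$$

*with $\inf\emptyset=\infty$.*

In words, the control response occurs when the randomly tilted curve $F_0-UF_1$ first sets a new record after the treated response. Only the marginals are needed, so the output of CFR-DF or another estimator can be inserted into (6).

## 4 Examples

### 4.1 A One-Day and a Seven-Day Window

Suppose that 4% of control units and 5% of treated units respond within one day. By day seven the figures are 5% and 10%. Responses are uniform within $(0,1]$ and within $(1,7]$, and none occurs later. Then $m_0(7)=1.2$ and $m_1(7)=2.25$.

Table 1: Sharp conclusions about the eventual timing effect, in days.

| Monotonicity | Principal ignorability | Identified set for $\tau_D^7$ |
|---|---|---|
| Day 7 | Day 7 | $\{1.05\}$ |
| Day 7 | Not imposed | $[-0.70,\ 2.80]$ |
| Days 1 and 7 | Not imposed | $[-0.70,\ 0.56]$ |
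| Days 1 and 7 | Day 7 | Empty |

For the third row, (4) reads

$$b_1\in[0.016,0.024],\qquad b_2\in[0.001,0.064],\qquad b_1+b_2\in[0.025,0.2],$$

and $\tau_D^7=(b_1+b_2)/0.05-1.2$. The value given by principal ignorability is the midpoint of the usual trimming interval, yet monotonicity at one more window excludes it.

Here $\overline c_7=0.8$ and $\underline c_7=0.2$. The smallest admissible odds ratio is therefore $16$, and the smallest total variation distance is $0.3$. If one instead keeps principal ignorability at all windows, (5) shows that treatment delays between $1.5\log1.25\approx33.5\%$ and $65\%$ of always-positive units.

### 4.2 Exponential Response Times

The parametric version of CFR-DF uses $F_w(t)=p_w(1-e^{-\lambda_wt})$. Since $\lambda/(e^{\lambda t}-1)$ decreases in $\lambda$, the derivative of $\log R$ has the sign of $\lambda_1-\lambda_0$. The conditions of Theorem 2 hold exactly when $p_0\le p_1$ and $\lambda_0\le\lambda_1$. In that case (3) equals

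$$\int_0^1\frac{1-z^{\lambda_0/\lambda_1}}{1-z}\,dz.$$

If treatment halves the mean delay, the assumptions imply that $2-2\log2\approx61\%$ of always-positive units are entirely unaffected.

Suppose instead that $\lambda_1<\lambda_0$ and $p_0\lambda_0\le p_1\lambda_1$. Monotonicity can then hold at all windows, but $\underline c_\infty=0<\overline c_\infty$. Under that monotonicity, (2) rules out every finite odds ratio for the eventual stratum.

## 5 Conclusion

Once monotonicity is asserted at more than one window, principal ignorability for response times becomes refutable. Its least possible violation is determined by the marginal response curves, and one joint law attains it at all windows.

These results rely on the response time itself defining the strata, and do not make principal ignorability testable for an unrelated outcome. Passing the restriction also does not verify the assumptions. Our analysis is at the population level within a covariate value. Calibrated tests with high-dimensional covariates remain to be developed.

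## References

Anonymous. Counterfactual delayed feedback learning. Manuscript under double-blind review, n.d.

S. Arnold, I. Molchanov, and J. F. Ziegel. Bivariate distributions with ordered marginals. *Journal of Multivariate Analysis*, 2020.

R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

K. Barnatchez, W. Butler, J. A. Geller, and E. A. Stuart. Characterizing survivor principal strata over time: Identification, efficient estimation, and sensitivity analysis. arXiv:2609.37821, 2026.

M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 2016.

D. Brigo, J.-F. Mai, and M. Scherer. Markov multi-variate survival indicators for default simulation as a new characterization of the Marshall–Olkin law. *Statistics & Probability Letters*, 2016.

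X. Chen, M. O. Harhay, and F. Li. Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669, 2026.

L. Comment, F. Mealli, S. Haneuse, and C. Zigler. Survivor average causal effects for continuous time: A principal stratification approach to causal inference with semicompeting risks. arXiv:1902.09304, 2019.

P. Ding and J. Lu. Principal stratification analysis using principal scores. *JRSS B*, 2017.

C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 2002.

T. Hong, W. Bae, S. K. Lee, D. Choi, and J.-H. Jeong. A causal framework for quantile residual lifetime. arXiv:2602.12682, 2026.

J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.

D. S. Lee. Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies*, 2009.

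A. W. Marshall and I. Olkin. A multivariate exponential distribution. *JASA*, 1967.

M. A. Masten and A. Poirier. Salvaging falsified instrumental variable models. *Econometrica*, 2021.

M. Nutz and R. Wang. The directional optimal transport. *Annals of Applied Probability*, 2022.

S. Park, W. Lu, and S. Yang. Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585, 2026.

P. R. Rosenbaum. *Observational Studies*. Springer, second edition, 2002.

M. Scherer and H. Sloot. Exogenous shock models: Analytical characterization and probabilistic construction. *Metrika*, 2019.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

E. Torrini, M. Amico, N. Molinari, and C. Berenfeld. A Bayesian approach to causal cure models. arXiv:2607.19050, 2026.

Y. Wang, Y. Deng, and X.-H. Zhou. Causal inference for time-to-event data with a cured subpopulation. *Biometrics*, 2024.

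F. Yang and D. S. Small. Using post-outcome measurement information in censoring-by-death problems. *JRSS B*, 2016.

J. L. Zhang and D. B. Rubin. Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics*, 2003.

## A Appendix

### A.1 Related Work

Principal strata are due to Frangakis & Rubin (2002), and Ding & Lu (2017) develop identification under principal ignorability. The always-positive stratum is the always-uncured stratum of causal cure models (Wang et al., 2024; Torrini et al., 2026). For one stratification, the worst-case bounds are trimmed means (Horowitz & Manski, 1995; Zhang & Rubin, 2003; Lee, 2009), and Chen et al. (2026) and Park et al. (2026) give sharp sensitivity bounds. Yang & Small (2016) narrow bounds by using survival at a second time point. Strata indexed by time appear in Comment et al. (2019) and Barnatchez et al. (2026). The idea of reporting the smallest relaxation that rescues a refuted model follows Masten & Poirier (2021).

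The assumptions closest to ours are those of Hong et al. (2026), who impose monotonicity and principal ignorability on residual lifetimes at a landmark time. Taking $D(w)$ to be the reciprocal of the lifetime turns these into Assumptions 4 and 5. Theorem 1 and Corollary 1 do not use the moment condition, so they apply to any continuous positive survival curves. Those assumptions can therefore hold on a set of landmarks exactly when the conditional survival ratio of control to treatment is at most one and nonincreasing on that set.

Several ingredients are known. The extremal property of a single concave majorant is classical in isotonic regression (Barlow et al., 1972). The point of Theorem 1 is that the optimizers for different windows form one coupling. Other couplings of ordered marginals are studied by Arnold et al. (2020) and Nutz & Wang (2022). Monotonicity of $R$ is the reversed hazard rate order, whose connection with independent maxima is standard (Shaked & Shanthikumar, 2007). Removing a quantile interval, as we do for Theorem 3, is the shadow construction of Beiglböck & Juillet (2016). Lemma 4 gives a time-reversed shock model of Marshall & Olkin (1967) type. Its passage from a product formula to independent shocks is close to Brigo et al. (2016) and Scherer & Sloot (2019), and we claim no novelty for that step.

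### A.2 Theorems and Proofs

#### A.2.1 Preliminary Lemmas

Set $V=F_1(D(1))$ on $A_1^\infty$ and $V=1$ otherwise. By continuity of $F_1$, the law of $V$ restricted to $A_1^\infty$ is Lebesgue measure on $(0,p_1)$. Almost surely, $D(1)=q(V)$ on $A_1^\infty$, and $A_1^t=\{V\le F_1(t)\}$.

**Lemma 1.** *Let $t_1<\dots<t_k$ be windows. Let $0\le g_1\le\dots\le g_k\le1$ be Borel functions on $[0,1]$ such that $g_j$ vanishes on $[F_1(t_j),1]$ and $\int g_j=F_0(t_j)$. Then some $P\in\Pi_{\{t_1,\dots,t_k\}}$ has $P(A_0^{t_j}\mid V)=g_j(V)$ for every $j$.*

*Proof.* Draw $D(1)$ and an independent uniform $U$. Let $J$ be the first $j$ with $U<g_j(V)$, or $k+1$ if there is none. Put $t_0=0$ and $E_j=(t_{j-1},t_j]\cap\mathbb R$ for $j\le k$, and let $E_{k+1}$ be the rest of $(0,\infty]$.

The probability of $J=j$ equals the mass that the marginal of $D(0)$ gives to $E_j$. Draw $D(0)$ from that marginal conditioned on $E_J$. The marginal is then correct, and $A_0^{t_j}=\{U<g_j(V)\}\subseteq A_1^{t_j}$ almost surely. □

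**Lemma 2.** *The set $\Pi$ is weakly compact. If $f,g$ are Borel, $\mathbb E|f(D(1))|<\infty$ and $g$ is bounded, then $P\mapsto\mathbb E_P[f(D(1))g(D(0))]$ is continuous on $\Pi$.*

*Proof.* The set $\Pi$ is a closed set of laws on the compact space $[0,\infty]^2$. Choose a continuous $f'$ with $\mathbb E|f-f'|(D(1))<\epsilon$. Then choose a continuous $g'$ with $\mathbb E|g-g'|(D(0))<\epsilon/(1+\|f'\|_\infty)$. Replacing $(f,g)$ by $(f',g')$ changes the expectation by at most $\epsilon(1+\|g\|_\infty)$, uniformly on $\Pi$. The functional is thus a uniform limit of continuous functionals. □

**Lemma 3.** *Suppose $R\le1$ on $\mathcal H$. For $t\in\mathcal H$, we have $0\le c_t\le1$, $\int c_t=F_0(t)$, and*

$$\int_0^{F_1(t)}(c_t-\lambda)_+\,dv=\Psi_t(\lambda)\qquad(\lambda\ge0).\tag{8}$$

*Moreover, $c_s\le c_t$ whenever $s<t$ belong to $\mathcal H$.*

*Proof.* The set $\mathcal G_t$ contains $(0,0)$ and $(F_1(t),F_0(t))$, and it lies below the concave function $\min\{v,F_0(t)\}$. Hence

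$$R(t)v\le C_t(v)\le\min\{v,F_0(t)\}.$$

So $C_t$ is continuous at both endpoints, has initial slope at most one, and attains its maximum at the right endpoint. This proves the first two claims.

Let $\xi_t(\lambda)$ be the smallest maximizer of $C_t(v)-\lambda v$. By concavity,

$$\{v:c_t(v)>\lambda\}=[0,\xi_t(\lambda)).\tag{9}$$

The graph of $C_t$ is the upper boundary of the convex hull of $\mathcal G_t$. The maximum therefore equals $\Psi_t(\lambda)$, and $\xi_t(\lambda)$ is the smallest abscissa among the points $(v,y)\in\mathcal G_t$ that maximize $y-\lambda v$. Integrating $c_t-\lambda$ over (9) gives (8).

Now let $s<t$. Every point of $\mathcal G_t\setminus\mathcal G_s$ has abscissa at least $F_1(s)\ge\xi_s(\lambda)$. If $\Psi_t(\lambda)=\Psi_s(\lambda)$, it follows that $\xi_t(\lambda)=\xi_s(\lambda)$. Otherwise all maximizers lie in $\mathcal G_t\setminus\mathcal G_s$, so $\xi_t(\lambda)\ge\xi_s(\lambda)$. The sets (9) are thus nested for every $\lambda\ge0$, which proves $c_s\le c_t$. □

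#### A.2.2 The Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* For $t\in\mathcal H$, let

$$\mathcal K_t=\{P\in\Pi:P(A_1^s\cap A_0^t)=C_t(F_1(s))\text{ for all }s\le t\}.$$

These sets are closed by Lemma 2. Any finitely many of them intersect, by Lemma 1 with $g_j=c_{t_j}$, whose hypotheses are supplied by Lemma 3. By compactness, some $P^*$ lies in all of them. Taking $s=t$ gives Assumption 4 at $t$. Since $F_1(s)$ ranges over $[0,F_1(t)]$, we also get $P^*(A_0^t\mid V)=c_t(V)$.

Now take $P\in\Pi_{\mathcal H}$ and $t\in\mathcal H$, and write $g(V)=P(A_0^t\mid V)$. For $u\in\mathcal H_t$, monotonicity at $u$ gives $A_0^u\subseteq A_1^u\cap A_0^t$ almost surely. Hence

$$\int_0^{F_1(u)}g\,dv\ge F_0(u),$$

with equality at $u=t$. For $\lambda\in[0,1]$, this and (8) yield

$$\int_0^{F_1(t)}(g-\lambda)_+\,dv\ \ge\ \sup_{u\in\mathcal H_t}\int_0^{F_1(u)}(g-\lambda)\,dv\ \ge\ \Psi_t(\lambda)=\int_0^{F_1(t)}(c_t-\lambda)_+\,dv.\tag{10}$$

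Every continuous convex function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-\lambda)_+$. Since $g$ and $c_t$ have equal integrals, (1) follows.

Suppose $P$ is also minimal. The mixture $(P+P^*)/2$ belongs to $\Pi_{\mathcal H}$ and has score $(g+c_t)/2$. Strict convexity of $z^2$ forces $g=c_t$ almost everywhere. When $\mathcal H=(0,\infty]$, this determines $P(A_1^s\cap A_0^t)$ for all $s,t$, so $P=P^*$. □

*Proof of Corollary 1.* (a) The two conditional laws of $V$ have densities $g/F_0(t)$ and $1/F_1(t)$ on $(0,F_1(t))$. Their total variation distance is $F_0(t)^{-1}\int(g-R(t))_+$. By (10), its minimum is $\Psi_t(R(t))/F_0(t)$, attained by $P^*$. This is the stated expression.

(b) If $\ell_t\le g\le h_t$ on $(0,F_1(t))$, then (10) gives

$$\Psi_t(h_t)\le0,\qquad\Psi_t(\ell_t)\le F_0(t)-\ell_tF_1(t).$$

By the definition of $\Psi_t$, these inequalities are equivalent to $\overline c_t\le h_t$ and $\ell_t\le\underline c_t$. Conversely, by (8) they imply $\ell_t\le c_t\le h_t$ almost everywhere on $(0,F_1(t))$. So $P^*$ meets all the constraints.

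(c) Assumption 5 at $t$ holds exactly when the distance in (a) is zero. The minimum is zero exactly when $R(u)\le R(t)$ for all positive $u\in\mathcal H_t$, and $P^*$ attains all the minima together. □

*Proof of Proposition 1.* The concave function $C_t$ has slopes in $[0,1]$. It is therefore the minimum of its supporting lines $v\mapsto\lambda v+\Psi_t(\lambda)$ over $\lambda\in[0,1]$, which proves (6). Each term $F_0(u)+\lambda(F_1(s)-F_1(u))$ changes by at most $\epsilon_0+2\epsilon_1$, which gives the error bound.

Let $\mathcal H=(0,\infty]$ and define $D(0)$ by (7). The function $F_1$ has only countably many flat intervals, so $\{u:F_1(u)\le V\}=[0,D(1)]$ almost surely on $A_1^\infty$. For $t>D(1)$, continuity and (9) then give

$$D(0)<t\iff\Psi_t(U)>\Psi_{D(1)}(U)\iff\xi_t(U)>V\iff c_t(V)>U.$$

For $t\le D(1)$, the first and last statements are both false. Thus $\mathbb P(D(0)<t\mid V)=c_t(V)$ for every window. Integrating gives $\mathbb P(D(0)<t)=F_0(t)$, so $D(0)$ has the required marginal and no finite atoms. The joint law is therefore $P^*$. □

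#### A.2.3 The Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Under (a), the variable $Z$ exists. Setting $D(0)=\max\{D(1),Z\}$ gives

$$\mathbb P(A_0^t\mid D(1))=R(t)\,\mathbb I(A_1^t)\tag{11}$$

at every window. This law has the required marginals and satisfies (b). Conversely, every law in (b) satisfies (11), which determines it. On $\{D(1)<\infty\}$, a tie occurs exactly when $Z\le D(1)$. Since $\mathbb P(\mathrm{PP})=p_0$, this proves (3).

Clearly (b) implies (c). Assume (c), so that $R\le1$. For finite $t$, put

$$I(t)=\mathbb E[(t-D(1))\mathbb I(A_1^t)]=\int_0^tF_1(u)\,du,\qquad B(t)=\mathbb E[(t-D(1))\mathbb I(A_0^t)].$$

The identity $\tau_D^t=\delta^t$ says that $\mathbb E[D(1)\mid A_0^t]=m_1(t)$. Equivalently, $B(t)=R(t)I(t)$.

Let $0<s<t<\infty$. Since $D(1)\le t$ on $A_0^t$, and $A_0^t\supseteq A_0^s$,

$$\begin{aligned}R(t)I(t)&\ge B(s)+(t-s)F_0(s)\\&=R(s)\,[I(s)+(t-s)F_1(s)]\\&\ge R(s)\,[I(t)-(t-s)(F_1(t)-F_1(s))].\end{aligned}$$

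For $s<t$ in an interval $[\alpha,\beta]\subset(0,\infty)$, we obtain

$$R(s)-R(t)\le\frac{(t-s)(F_1(t)-F_1(s))}{I(\alpha)}.$$

Summing over a partition of mesh $\eta$ gives $R(\alpha)-R(\beta)\le\eta/I(\alpha)$. Letting $\eta\to0$ proves (a), with $t=\infty$ covered by continuity. □

*Proof of Theorem 3.* Under monotonicity at $t$, the equality $\tau_D^t=\theta(t)$ is equivalent to $\mathbb E[D(1);A_0^t]=M(t)$.

For necessity, let $g(V)$ be the conditional probability of $\bigcup_{j\in S}(A_0^{t_j}\setminus A_0^{t_{j-1}})$ given $V$. Then $0\le g\le1$, the function $g$ vanishes beyond $v_S$, $\int g=a_S$ and $\int qg=b_S$. As $q$ is nondecreasing, the last integral lies between the integrals of $q$ over $(0,a_S)$ and over $(v_S-a_S,v_S)$. This is (4).

For sufficiency, we first prove a finite statement.

*Claim.* Let $q$ be any nondecreasing integrable function on $(0,v_k)$, with $L(v)=\int_0^vq$. Suppose $v_1\le\dots\le v_k$, that $a_j\ge0$ and $a_1+\dots+a_j\le v_j$ for all $j$, and that (4) holds for all $S$. Then there are disjoint Borel sets $I_j\subseteq(0,v_j)$ with $|I_j|=a_j$ and $\int_{I_j}q=b_j$.

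We use induction on $k$. By (4) for $S=\{1\}$ and the intermediate value theorem, some interval $I_1=(y,y+a_1)$ with $0\le y\le v_1-a_1$ has $\int_{I_1}q=b_1$. This settles $k=1$.

For $k>1$, delete $I_1$ and close the gap. The resulting function is nondecreasing, and its integral is

$$\tilde L(z)=\begin{cases}L(z),&z\le y,\\L(z+a_1)-b_1,&z\ge y.\end{cases}$$

The new endpoints $\tilde v_j=v_j-a_1$ satisfy $\tilde v_j\ge y$ and $a_2+\dots+a_j\le\tilde v_j$. We check (4) for a nonempty $S\subseteq\{2,\dots,k\}$.

For the lower inequality, if $a_S\le y$, then $\tilde L(a_S)=L(a_S)\le b_S$. Otherwise, (4) for $S\cup\{1\}$ gives

$$\tilde L(a_S)=L(a_S+a_1)-b_1\le b_S.$$

For the upper inequality, if $\tilde v_S-a_S\ge y$, then

$$\tilde L(\tilde v_S)-\tilde L(\tilde v_S-a_S)=L(v_S)-L(v_S-a_S)\ge b_S.$$

Otherwise, (4) for $S\cup\{1\}$ gives

$$\tilde L(\tilde v_S)-\tilde L(\tilde v_S-a_S)=L(v_S)-L(v_S-a_S-a_1)-b_1\ge b_S.$$

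Applying the induction hypothesis and reinserting $I_1$ proves the claim.

The claim applies to any finite set of windows in $\mathcal H$, because $a_1+\dots+a_j=F_0(t_j)\le v_j$. Lemma 1 with $g_j=\mathbb I_{I_1\cup\dots\cup I_j}$ then gives a law that is monotone and has $\tau_D^{t_j}=\theta(t_j)$ at those windows.

For each $t$, the two constraints

$$P(A_0^t\cap A_1^t)=F_0(t),\qquad\mathbb E_P[D(1);A_1^\infty\cap A_0^t]=M(t)$$

define a closed subset of $\Pi$, by Lemma 2. We have shown that these subsets have the finite intersection property. By compactness, one law satisfies all the constraints. □

#### A.2.4 The Proof of Theorem 4

**Lemma 4.** *A law in $\Pi$ with $p:=\mathbb P(\mathrm{PP})>0$ satisfies Assumption 5 at every window if and only if it has a representation*

$$D(w)=\begin{cases}\max\{Z,Z_w\},&Y(w)=1,\\\infty,&Y(w)=0,\end{cases}$$

*where $Z,Z_0,Z_1\in[0,\infty)$ and the pair $(Y(0),Y(1))$ are mutually independent.*

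*Proof.* Assumption 5 at $t$ says that, for $w=0,1$, the ratio $\mathbb P(A_w^s\cap A_{1-w}^t)/F_w(s)$ does not depend on $s\in(0,t]$. Given the representation, let $G,G_0,G_1$ be the distribution functions of $Z,Z_0,Z_1$. Then $GG_w=\bar F_w$, and the ratio equals $pG_{1-w}(t)/p_w$. This proves sufficiency.

For necessity, let $H$ be the joint distribution function given $\mathrm{PP}$, and put

$$\rho(t)=\frac{H(t,t)}{\bar F_0(t)\bar F_1(t)}.$$

The function $\rho$ is continuous on $(0,\infty)$ and tends to one at infinity. Constancy of the ratios gives

$$H(s_0,s_1)=\bar F_0(s_0)\bar F_1(s_1)\,\rho(s_0\vee s_1).\tag{12}$$

Holding the smaller argument fixed in (12) shows that $G_w:=\bar F_w\rho$ is nondecreasing.

Write $\Delta\bar F_w=\bar F_w(t)-\bar F_w(s)$. By (12), the mass of the square $(s,t]^2$ is

$$\rho(t)\,\Delta\bar F_0\,\Delta\bar F_1+(\rho(s)-\rho(t))\,\bar F_0(s)\bar F_1(s)\ge0.$$

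On any compact subinterval of $(0,\infty)$, this gives $\rho(t)-\rho(s)\le K\Delta\bar F_0\Delta\bar F_1$ for a constant $K$. Summing over finer and finer partitions, and using uniform continuity of $\bar F_0$, shows that $\rho$ is nonincreasing.

Thus $G:=1/\rho$, $G_0$ and $G_1$ are distribution functions on $[0,\infty)$, once extended to zero by right continuity. For independent variables with these laws, the two maxima have joint distribution function $G(s_0\wedge s_1)G_0(s_0)G_1(s_1)$, which equals (12). On a stratum where only $Y(w)$ equals one, Assumption 5 at $\infty$ gives $D(w)$ the law $\bar F_w=GG_w$. The representation therefore holds on every stratum. □

*Proof of Theorem 4.* In the representation of Lemma 4, define the measures $\Lambda=d\log G$ and $\Lambda_w=d\log\bar F_w$ on $(0,\infty)$. Since $GG_w=\bar F_w$, we have $0\le\Lambda\le\Lambda_0\wedge\Lambda_1$. Conversely, every such $\Lambda$ gives a valid representation, with any prescribed strata probabilities, through

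$$G(t)=e^{-\Lambda(t,\infty)},\qquad G_w(t)=e^{-(\Lambda_w-\Lambda)(t,\infty)}.$$

On $\mathrm{PP}$, we have $D(1)>D(0)$ exactly when $Z_1>\max\{Z,Z_0\}$. This maximum has law $\bar F_0$ and is independent of $Z_1$. Hence

$$\mathbb P(D(1)>D(0)\mid\mathrm{PP})=\int\big(1-e^{-(\Lambda_1-\Lambda)(t,\infty)}\big)\,d\bar F_0(t).$$

The right side decreases as $\Lambda$ increases. At $\Lambda=0$ it is the upper endpoint of (5). At $\Lambda=\Lambda_0\wedge\Lambda_1$, the measure $\Lambda_1-\Lambda$ is the negative part of $d\log R=\Lambda_0-\Lambda_1$, which gives the lower endpoint. By continuity, the measures $r(\Lambda_0\wedge\Lambda_1)$ with $r\in[0,1]$ attain every value in between. □
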